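# Denoising Competes with Knowing the Distribution: Self-Supervised Learning Without Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for self-supervised learning usually assume that two views are approximately conditionally independent, and that the pretext task can be solved in some function class. We remove both assumptions for views produced by Gaussian noise.

Fix any distribution on $\mathbb R^d$. Consider a learner that knows it, has unlimited computation and receives $k$ labels. Let $\mathrm{OPT}$ be its minimax error over the labelings that can be read, up to error $\epsilon$, from a view with unit noise. From unlabeled samples alone, we compute a $4k$-dimensional representation of a view with noise $\sigma\ge\mathrm{poly}(\log(dk)/\epsilon)$. For every bounded label, a linear function of this representation is within $O(\mathrm{OPT}+\epsilon)$ of the Bayes predictor for that view.

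Time and sample size are polynomial when $\sigma\ge(dk)^{\Omega(1)}$, and quasi-polynomial in general. For fixed $k$ and $\epsilon$, the exponent is optimal up to a constant factor. The proof shows that approximate conditional independence is necessary for label efficiency in this setting, and that it makes the pretext task tractable. A version for masked tokens follows.

## 1 Introduction

Self-supervised learning (SSL) trains a model to recover an input from a corrupted copy, and then fits a linear layer on a few labels. Lee, Lei, Saunshi and Zhuo [1] explained its success through *approximate conditional independence* (ACI) of two views given a discrete latent variable. Their main theorem needs ACI, a rank condition on the pretext target, and a learned function close to the optimal pretext predictor. The last requirement hides the whole cost in unlabeled data and computation. They also ask whether mechanisms other than ACI can make a pretext task useful. Both issues are part of one question:

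> *If someone who knows the data distribution can learn from few labels, can an efficient algorithm with only unlabeled samples do the same?*

Consider classifying two textures that have the same mean and covariance and differ in a third-order statistic of nearby pixels. The rank condition fails for pixel reconstruction. Two lightly corrupted views are strongly dependent within each class, and no parametric model is available. Still, the small differences at $d$ locations add up, so the class can survive noise as large as about $d^{1/6}$. Such noise erases the details of an individual image.

Our main observation is that this noise also simplifies the pretext task. If light views are not almost perfectly correlated within a class, the optimal denoiser for a heavier view is nearly a low-degree polynomial. Very rough estimates of a few cumulants determine that polynomial. Moreover, every distribution splits into such classes, apart from a remainder on which no learner can succeed with few labels.

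**Contributions.** We answer the question positively, at the price of making the view noisier by a factor $\mathrm{poly}(\log(dk)/\epsilon)$.

- **An efficient guarantee for every distribution** (Theorem 4.3). It uses no function class, rank condition, separation condition or optimization oracle. The representation is a softmax of denoising errors.
- **Necessity of ACI** (Theorem 4.1). If any method learns all readable labelings from $k$ labels, then ACI holds with $2k$ latent values outside a set of small probability.
- **Masked tokens** (Theorem 5.1). The same algorithm applies to arbitrary distributions on token sequences.
- **A lower bound** (Theorem 6.1). For fixed $k$ and $\epsilon$, the sample size $d^{\Theta(\log d/\log\sigma)}$ is necessary.

### 1.1 Related work

**Theory for SSL.** Besides [1], linear probes have been analyzed under multi-view redundancy [2] and under a spectral gap of the augmentation graph [3]. The finite-sample versions of these results depend on a function class and on minimizing a loss over it. Saunshi et al. [4] show that analyses which ignore the function class can be vacuous. Our results show that for noisy views, extra noise can take the place of the function class.

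**Efficient algorithms for mixtures.** The closest algorithmic result is that of Kothari and Steinhardt [5], who cluster mixtures of Poincaré distributions with separated means. Liu and Li [6] treat translates of one Poincaré distribution, using the adjusted (Appell) polynomials that we also use. Boedihardjo and Xie [7] give conditions under which a quadratic classifier separates two log-concave components. Our components need not be separated at all, and they may first differ at a high order.

Polynomial approximation of noisy scores was developed for Gaussian mixtures in [8, 9]. The recent paper [10] also fits noisy scores by polynomials, and bounds the error using test functions orthogonal to polynomials. Chandrasekaran et al. [11] obtain low-degree learning from higher-degree Poincaré inequalities. Our Lemma 3.1 needs only the ordinary one.

**Borrowed techniques.** Theorem 4.1 uses an expander decomposition in the style of [12, 13]. Lemma A.1 extends the moment certificates of [5] to polynomial features. Lemma C.1 is a list-decoding lemma in the sense of [14]. It combines the pair differences and neighborhood rounding of [15] with an objective that spreads weight, as in [16]. Classification by comparing denoising errors appears in [17].

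### 1.2 Overview of results

Section 2 defines the benchmark. Section 3 treats a single weakly dependent component. Section 4 treats arbitrary distributions and proves the main theorem. Section 5 covers masked tokens, and Section 6 gives the lower bound. The remaining proofs are in the appendices.

## 2 Preliminary

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|F\|_p=(\mathbb E|F|^p)^{1/p}$ and $\|F\|=\|F\|_2$. The letter $C$ denotes absolute constants, and $\zeta,\zeta'$ are independent standard Gaussian vectors. Running times count operations on real numbers.

**Poincaré constant.** A random vector $U$ has Poincaré constant at most $\Gamma$ if $\operatorname{Var}g(U)\le\Gamma\,\mathbb E|\nabla g(U)|^2$ for all smooth $g\in L^2$. Such a vector has all moments. The constant is $1$ for $\zeta$ and is subadditive under independent sums.

**Sums of squares.** For polynomials in $v$, we write $f\preceq g$ if $g-f$ is a sum of squares.

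### 2.2 Setup and methodology

Let $X\in\mathbb R^d$ have an arbitrary distribution. The *light view* and the *heavy view* are
$$X_1=X+\zeta,\qquad W=X+\sigma\zeta'.$$
Let $X_2$ be a second light view with independent noise. A *label* is any $Y\in[0,1]$ jointly distributed with $X$, with all noise independent of $(X,Y)$. Its Bayes predictor is $f^*(W)=\mathbb E[Y\mid W]$. We use the two-stage procedure of [1].

*Step 1 (pretext task):* learn a representation $\psi(W)$ from unlabeled samples of $X$.

*Step 2 (downstream task):* regress $Y$ linearly on $\psi(W)$ using $n_2\ge2$ labeled samples, and truncate the predictor $\hat f$ to $[0,1]$.

The excess risk is $\mathrm{ER}=\mathbb E(\hat f(W)-f^*(W))^2$, averaged also over the labeled samples.

**Definition 2.1 (Benchmark).** A labeling $y:\mathbb R^d\to\{0,1\}$ is *$\epsilon$-readable* if some function of $X_1$ equals $y(X)$ with probability at least $1-\epsilon$. Define
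$$\mathrm{OPT}_k(\epsilon)=\inf_{\hat y}\ \sup_{y\ \epsilon\text{-readable}}\ \mathbb P\big(\hat y(X)\ne y(X)\big).$$
The infimum is over all learners that know the law of $X$ and receive $k$ independent clean examples $(X,y(X))$.

Readability is the small Bayes error condition of [1, Section 6]. The benchmark learner sees clean inputs and only has to handle readable labelings. Our representation will handle all labels.

## 3 Guaranteed denoising for a single component

Throughout this section, $U\in\mathbb R^d$ has Poincaré constant at most $1$. Section 4 obtains this property from ACI. We first show that conditional expectations given $W_s=U+s\zeta$ are nearly polynomial. We then show that rough cumulants suffice to find the polynomials.

**Lemma 3.1 (Approximation error).** *Let $r\ge0$ and $s\ge4\sqrt{r+1}$. For every $f\in L^2$, some polynomial $\pi$ of degree at most $r$ satisfies*
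$$\big\|\mathbb E[f(U)\mid W_s]-\pi(W_s)\big\|\le\Big(\frac{2\sqrt{r+1}}s\Big)^{r+1}\sqrt{\operatorname{Var}f(U)}.$$

The bound is free of the dimension. It assumes nothing about the posterior of $U$, which need not have a small Poincaré constant.

**Definition 3.2 (Profiles).** Fix $r\ge1$ and $R=2r$. A *profile* is a sequence $\mu=(\mu_1,\dots,\mu_R)$, where $\mu_j$ is a symmetric tensor of order $j$. Put
$$\Lambda_\mu(\xi)=\sum_{j=1}^R\langle\mu_j,\xi^{\otimes j}\rangle,\qquad \rho(\mu,\nu)=\max_{1\le j\le R}|\mu_j-\nu_j|^{1/j}.$$
The function $\rho$ is a metric. The profile $\kappa$ of $U$ consists of the Taylor coefficients of $\log\mathbb Ee^{\langle\xi,U\rangle}$.

**The denoiser of a profile.** Let $\tilde{\mathbb E}$ be the linear functional on polynomials of degree at most $R$ whose moment generating series is $\exp(\Lambda_\mu(\xi)+s^2|\xi|^2/2)$. Let $\varphi$ be the polynomial vector field of degree at most $r$ that solves the linear system
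$$\tilde{\mathbb E}[\varphi\cdot\chi+\operatorname{div}\chi]=0\quad\text{for all polynomial fields }\chi\text{ of degree at most }r.\tag{1}$$
Take $\varphi=0$ if there is no unique solution. Define $m_{\mu,s}(w)=w+s^2\varphi(w)$ and $m_{\mu,\infty}\equiv\mu_1$.

**The reconstruction loss.** Fix a noise level $\tau$. Put $T=\tau^{-2}$, $h=T/d$ and $t_i=ih$. Let $y_t=tU+B_t$, where $B$ is an independent Brownian motion, and let $V=(y_{t_1},\dots,y_{t_d})$. Then $y_T/T$ has the law of $W_\tau$, and $V$ is a function of $y_T$ and an independent Brownian bridge. Define
$$\mathcal L_\mu(V)=\frac h2\sum_{i=0}^{d-1}\Big|\frac{y_{t_{i+1}}-y_{t_i}}h-m_{\mu,\,t_i^{-1/2}}\Big(\frac{y_{t_i}}{t_i}\Big)\Big|^2,\qquad q_\mu=(2\pi h)^{-d^2/2}e^{-\mathcal L_\mu}.$$
The term $i=0$ uses the constant $m_{\mu,\infty}$. Each later term is the error in predicting one noisy view of $U$ from another. The function $q_\mu$ is a probability density, since it is a product of Gaussian transition densities.

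**Theorem 3.3 (A rough profile suffices).** *Suppose $\rho(\mu,\kappa)\le K$ with $K\ge1$. If $\tau\ge\max\{(9R)^4,16K\sqrt R\}$ and $\tau^r\ge d$, then*
$$\mathrm{KL}\big(\mathrm{law}(V)\,\|\,q_\mu\big)\le(16rK/\tau)^2 .$$

The $j$-th entry of the profile may be wrong by as much as $K^j$. This tolerance lets us work with components that overlap and cannot be identified.

## 4 Beyond a single component

We now drop all assumptions on $X$. Fix $d,k\ge2$ and $\epsilon\in(0,1/10]$, and put
$$\Gamma=128\log_2^2(4k)/\epsilon^2 .$$
The first result holds for a view $X_1$ produced by any channel between standard Borel spaces, with $\mathrm{OPT}$ defined through that view.

**Theorem 4.1 (ACI is necessary).** *There is a function $Z=Z(X)\in\{0,1,\dots,2k\}$ with*
$$\eta:=\mathbb P(Z=0)\le4\,\mathrm{OPT}_k(\epsilon)$$
*such that every value $z\ge1$ that it takes has probability at least $1/(2k)$ and satisfies*
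$$\operatorname{Var}(F(X)\mid Z=z)\le\Gamma\,\mathbb E\big[\operatorname{Var}(F(X)\mid X_1,Z)\,\big|\,Z=z\big]\quad\text{for all }F\in L^2.\tag{2}$$

Given $Z=z$, inequality (2) says that $F\mapsto\mathbb E[F\mid X_1]$ has squared norm at most $1-1/\Gamma$ on centered functions. The adjoint has the same norm. For Gaussian views we therefore get, given $Z=z$,
$$\operatorname{Var}g(X_1)\le\Gamma\,\mathbb E\operatorname{Var}(g(X_1)\mid X)\le\Gamma\,\mathbb E|\nabla g(X_1)|^2.\tag{3}$$
By Lemma 3.1 with $r=0$, two heavy views then have maximal correlation $O(\Gamma/\sigma^2)$ given $Z=z$. So ACI is present whenever all readable labelings can be learned from few labels.

The next result finds rough profiles of the components.

**Theorem 4.2 (Finding the components).** *Let $(U,Z)$ be such that each value $z\ge1$ of $Z$ has probability at least $1/(2k)$. Suppose that given such a $z$, the vector $U$ has Poincaré constant at most $1$ and profile $\kappa^z$. The law of $U$ given $Z=0$ is arbitrary. Let $\tau\ge(\log(dk)/\epsilon)^C$, $r=\lceil\log d/\log\tau\rceil$ and $\ell=\lceil\log k/\log\tau\rceil$.*

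*An algorithm with $d^{O(r\ell)}\mathrm{poly}(k/\epsilon)$ time and samples of $U$ outputs at most $4k$ profiles $\nu_a$ and a map $g$, computable in the same time. With probability $0.99$,*
$$\mathbb P\big(\rho(\nu_{g(U)},\kappa^z)\le130\sqrt\tau\ \big|\ Z=z\big)\ge1-\epsilon\quad\text{for all }z\ge1.$$

**Theorem 4.3 (Main result).** *Let $\sigma\ge(\log(dk)/\epsilon)^C$, and put*
$$r_\sigma=\lceil\log d/\log\sigma\rceil,\qquad \ell_\sigma=\lceil\log k/\log\sigma\rceil .$$
*There is an algorithm that uses $d^{O(r_\sigma\ell_\sigma)}\mathrm{poly}(k/\epsilon)$ time and unlabeled samples and outputs $\psi:\mathbb R^d\to\mathbb R^{4k}$, computable in the same time. For every distribution of $X$, the following holds with probability $0.9$, simultaneously for all labels $Y$:*
$$\min_{w}\ \mathbb E\big(f^*(W)-\langle w,\psi(W)\rangle\big)^2\le C\big(\mathrm{OPT}_k(\epsilon)+\epsilon\big),$$
$$\mathrm{ER}\le C\Big(\underbrace{\mathrm{OPT}_k(\epsilon)+\epsilon}_{\text{approximation error}}+\underbrace{\frac{k\log n_2}{n_2}}_{\text{estimation error}}\Big).$$

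The proof uses one more lemma, which turns approximate densities into linear probes.

**Lemma 4.4.** *Let $V$ have density $p_z$ given $Z=z$, and marginal density $p$. Let $G$ take finitely many values, and let $q_a\ge0$ be integrable functions. Put*
$$w_a=\mathbb E[Y\mid G=a],\qquad\psi_a\propto\mathbb P(G=a)\,q_a,\qquad\textstyle\sum_a\psi_a=1,$$
$$\Delta(v)=\mathbb E|p_Z(v)-q_G(v)|,\qquad e(V)=\mathbb E\big[Y-\mathbb E[Y\mid Z]\,\big|\,V\big].$$
*Then $f=\mathbb E[Y\mid V]$ satisfies $|f-\langle w,\psi\rangle|\le|e|+2\Delta/p$. If $\int\Delta\le\delta$ and $\mathbb E|e|\le\delta$, then also*
$$\mathbb E(Y-w_G)^2\le\mathbb E(Y-f)^2+6\delta.$$

*Proof.* Let $q=\mathbb E\,q_G$. We have $p=\mathbb E\,p_Z$, $p(f-e)=\mathbb E[Yp_Z]$ and $q\langle w,\psi\rangle=\mathbb E[Yq_G]$. Hence
$$|p-q|\le\Delta,\qquad|pf-q\langle w,\psi\rangle|\le p|e|+\Delta.$$
Since $\langle w,\psi\rangle\in[0,1]$, the first claim follows. The same two bounds give
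$$\mathbb Ef^2=\int(2f\cdot pf-f^2p)\le\mathbb E\int(2fw_G-f^2)\,q_G+5\delta\le\mathbb E\Big[w_G^2\int q_G\Big]+5\delta\le\mathbb Ew_G^2+6\delta .$$
Subtracting from $\mathbb EY^2$ gives the second claim. ∎

*Proof of Theorem 4.3.* Take $Z$ from Theorem 4.1. Put $U=X_1/\sqrt\Gamma$ and $\tau=\sqrt{(\sigma^2-1)/\Gamma}\ge\sqrt\sigma$. We may couple the noises so that $W/\sqrt\Gamma$ is $U$ plus independent Gaussian noise of level $\tau$. Form $V$ from $W/\sqrt\Gamma$ and an independent bridge, as in Section 3. Then $\mathbb E[Y\mid V]=f^*(W)$.

By (3), Theorem 4.2 applies. Let $G=g(U)$ and $\pi_a=\mathbb P(G=a)$. Empirical frequencies $\hat\pi_a$ from $O(k/\epsilon^2)$ samples satisfy $\sum_a|\hat\pi_a-\pi_a|\le\epsilon$ with probability $0.99$. The algorithm outputs
$$\psi_a=\frac{\hat\pi_a\exp(-\mathcal L_{\nu_a}(V))}{\sum_b\hat\pi_b\exp(-\mathcal L_{\nu_b}(V))}.$$
This is the representation in Lemma 4.4 for $q_a=(\hat\pi_a/\pi_a)q_{\nu_a}$.

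If $\rho(\nu_a,\kappa^z)\le130\sqrt\tau$, then Theorem 3.3 and Pinsker's inequality give $\int|p_z-q_{\nu_a}|\le Cr/\sqrt\tau\le\epsilon$. The pair $(Z,G)$ has this property except with probability $\epsilon+\eta$. Therefore $\int\Delta\le4\epsilon+2\eta$.

Next apply Lemma 3.1 with degree $0$ to $\mathbb E[Y\mid U,Z=z]$ for each $z\ge1$. This gives $\mathbb E|e|\le2/\tau+\eta$.

The function $e$ does not depend on the bridge, and $\Delta/p$ does not depend on $Y$. So the algorithm can draw the bridge once and keep it. By Markov's inequality, with probability $0.95$,
$$\mathbb E|f^*(W)-\langle w,\psi(W)\rangle|\le C(\eta+\epsilon)\quad\text{for every }Y.\tag{4}$$
Both functions lie in $[0,1]$, so the squared error obeys the same bound. Now use $\eta\le4\,\mathrm{OPT}_k(\epsilon)$.

Finally, for bounded responses, truncated least squares over a $D$-dimensional function space has excess risk at most $8$ times the approximation error plus $CD(1+\log n_2)/n_2$ [18, Theorem 11.3]. ∎

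The guarantee also covers the spectral assumptions of earlier work. As in [1], the *$k_0$-th maximal correlation* is the $(k_0+1)$-th singular value of $g\mapsto\mathbb E[g(X_2)\mid X_1]$.

**Corollary 4.5 (Spectral gap).** *If the $k_0$-th maximal correlation is at most $1-\gamma$, then Theorem 4.3 holds with $k_0/k+\epsilon/\gamma$ in place of $\mathrm{OPT}_k(\epsilon)$.*

**Remark 4.1.** The hypothesis holds whenever the ACI parameter $\tilde\epsilon_{\rm CI}$ of [1, Section 6] is at most $1-\gamma$ for a latent variable with $k_0$ values, because the approximating operator then has rank at most $k_0$. That parameter need not be small.

**Remark 4.2.** The proof of Theorem 4.3 also shows that $\sum_a\hat\pi_aq_{\nu_a}$ is within $O(\eta+\epsilon)$ of the law of $V$ in total variation. So the algorithm learns a generative model of the heavy view.

## 5 Example: masked tokens

Let $X\in[q]^n$ be an arbitrary random sequence, and put $d=nq$. The light view $X_1$ reveals each token independently with probability $1/2$, and $\mathrm{OPT}_k(\epsilon)$ now refers to this view. The heavy view $M$ reveals each token independently with probability $p$. Each revealed token is then replaced by a uniformly random one with probability $\theta>0$.

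**Theorem 5.1.** *Let $\sigma\ge(\log(dk)/\epsilon)^C$ and $p\le\theta/(q\sigma^2)$. With the resources of Theorem 4.3, an algorithm learns a randomized map from $X$ to $G\in[4k]$. With probability $0.99$, every label satisfies*
$$\min_w\ \mathbb E(Y-w_G)^2\le\mathbb E\big(Y-\mathbb E[Y\mid M]\big)^2+C\big(\mathrm{OPT}_k(\epsilon)+\epsilon\big).$$

Here the representation is the one-hot encoding of $G$, computed from the unmasked input. For fixed $q,\theta,\epsilon,c$ and polynomial $k$, a polynomial-time linear probe thus competes with every predictor that sees about $n^{1-c}$ noisy tokens.

## 6 The exponent is necessary

**Theorem 6.1.** *There are constants $c,r_0>0$ with the following property. Let $\sigma\ge2$ and $\log d/\log\sigma\ge r_0$. There is a family of laws of $(X,Y)\in\mathbb R^d\times\{0,1\}$ such that:*

1. *in each law, the Bayes error of $Y$ given $W$ is $O(d^{-0.1})$;*
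2. *in each law, the second maximal correlation is at most $0.9$, and $\mathrm{OPT}_k(\epsilon)=O(\epsilon+d^{-0.1}+(2/3)^k)$;*
3. *every learner given $d^{\,c\log d/\log\sigma}$ clean labeled examples has expected error at least $0.49$ on some law in the family.*

Fix a small constant $\epsilon$ and a large constant $k$. On this family, a representation with the guarantee of Theorem 4.3 gives small error from constantly many labels. So learning it requires $d^{\Omega(r_\sigma)}$ unlabeled samples, which matches our $d^{O(r_\sigma)}$.

## 7 Conclusion

For noisy views, approximate conditional independence is necessary for learning all readable labelings from few labels. It is also sufficient for efficient self-supervised learning from a heavier view.

The main limitation is the extra noise: our predictor is nearly Bayes optimal for $W$, and $W$ may carry less information than $X_1$. We do not know whether the logarithmic factors in $\sigma$ can be removed. We also do not know whether the factor $\ell_\sigma$ is needed for large $k$, or whether Theorem 5.1 holds with $\theta=0$.

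## A Some useful facts

In Appendices A and B, $U$ has Poincaré constant at most $1$ and profile $\kappa$.

### A.1 Polynomial features

Define symmetric tensors by the formal series
$$e^{\langle\xi,x\rangle-\Lambda_\mu(\xi)}=\sum_j\langle A_j^\mu(x),\xi^{\otimes j}\rangle,\qquad e^{\Lambda_\nu(\xi)-\Lambda_\mu(\xi)}=\sum_j\langle D_j^{\nu,\mu},\xi^{\otimes j}\rangle .$$
Multiplying series gives
$$A_j^\mu=\sum_{l=0}^j\operatorname{Sym}\big(D_{j-l}^{\nu,\mu}\otimes A_l^\nu\big).\tag{5}$$
Symmetrization does not increase the Frobenius norm. The $j$-th coefficient of the exponential or the logarithm of a series is a sum over the $2^{j-1}$ compositions of $j$, with weights of modulus at most $1$. Hence
$$\tfrac12\rho(\mu,\nu)\le\max_{1\le j\le R}|D_j^{\nu,\mu}|^{1/j}\le2\rho(\mu,\nu).\tag{6}$$

Let $l\le R$, let $v$ be symmetric, and put $F_v=\langle v,A_l^\kappa\rangle$. Differentiating the generating series in $x$ multiplies it by $\xi$, and its expectation is $1$ through degree $R$. So $\mathbb E\nabla^iF_v(U)=0$ for $i<l$, and $\nabla^lF_v=v$. Applying the Poincaré inequality $l$ times gives $\|F_v(U)\|\le|v|$. By duality, every tensor-valued $F\in L^2$ satisfies
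$$\big|\mathbb E[F\otimes A_l^\kappa(U)]\big|\le\|F\|.\tag{7}$$
Also, (5) gives $\mathbb EA_j^\mu(U)=D_j^{\kappa,\mu}$ for $j\le R$.

**Lemma A.1 (Certified moments).** *Let $m\ge2$ be a power of two, $K\ge2m$ and $1\le j\le R$. If $|D_i^{\kappa,\mu}|\le K^i$ for all $i<j$, then*
$$\mathbb E\big\langle v,A_j^\mu(U)-D_j^{\kappa,\mu}\big\rangle^m\preceq(2mK^{j-1}|v|)^m .$$

*Proof.* Fix $l$ and put $a_i=|\nabla^iF_v(U)|^2$, a sum of squares of degree two in $v$. We claim that for each power of two $t\ge1$ and each $i\le l$,
$$\mathbb Ea_i^t\preceq\big((2t^2)^{l-i}|v|^2\big)^t.\tag{8}$$
This is clear for $i=l$. For $t=1$ it follows from the Poincaré inequality, since a nonnegative quadratic form is a sum of squares.

Let $t\ge2$ and $i<l$. The quadratic form $G\mapsto\mathbb E|\nabla G|^2-\operatorname{Var}G$ is positive semidefinite, so its value at $G=a_i^{t/2}$ is a sum of squares in $v$. Lagrange's identity gives $|\nabla a_i|^2\preceq4a_ia_{i+1}$. Thus
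$$\mathbb Ea_i^t\preceq(\mathbb Ea_i^{t/2})^2+t^2\,\mathbb E[a_i^{t-1}a_{i+1}].$$
By AM–GM, $t^2a^{t-1}b\le\frac12a^t+\frac1{2t}(2t^2b)^t$ for all real $a,b$. A nonnegative binary form is a sum of squares, so
$$\mathbb Ea_i^t\preceq2(\mathbb Ea_i^{t/2})^2+t^{-1}(2t^2)^t\,\mathbb Ea_{i+1}^t .$$
By induction, the two terms are bounded, in the order $\preceq$, by $1/8$ and $1/2$ times the right side of (8). This proves (8). Taking $t=m/2$ gives $\mathbb EF_v^m\preceq(m^l|v|)^m$.

By (5), $\langle v,A_j^\mu-D_j^{\kappa,\mu}\rangle=\sum_{l=1}^j\langle v_l,A_l^\kappa\rangle$, where $v_l$ is linear in $v$ and $|v_l|^2\preceq K^{2(j-l)}|v|^2$. Repeated use of Cauchy–Schwarz gives $(\sum_lx_l)^m\preceq\sum_l2^{-l}(2^lx_l)^m$. The lemma follows because $(2m)^lK^{j-l}\le2mK^{j-1}$. ∎

### A.2 Norms of polynomials

Let $s\ge1$, and let $F$ be a vector-valued polynomial of degree $j\le R$. With norms taken under the law of $W_s$,
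$$\|\nabla F\|\le\frac{\sqrt R}s\|F\|,\qquad\|F\|_4\le H^j\|F\|,\qquad H:=3\sqrt R.\tag{9}$$
The first bound follows from the Hermite expansion given $U$.

For the second, $W_s$ has Poincaré constant at most $2s^2$. Applying this to $|F|^2$ gives $\|F\|_4^2\le\|F\|^2+8s^2\|\nabla F\|_4^2$. By induction on $j$, the right side is at most $(1+8RH^{2j-2})\|F\|^2\le H^{2j}\|F\|^2$.

## B Omitted proofs for a single component

### B.1 Proof of Lemma 3.1

Let $g(W_s)\in L^2$ be orthogonal to all polynomials of degree at most $r$. Let $G(x)=\mathbb Eg(x+s\zeta)$, which is smooth. The Hermite tensors satisfy $\mathbb E[g\,\mathrm{He}_l(\zeta)\mid U]=s^l\nabla^lG(U)$. By Parseval's identity, the numbers
$$b_l=s^l\|\nabla^lG(U)\|/\sqrt{l!}$$
satisfy $\sum_lb_l^2=\|g\|^2$.

Fix $j\le r$. The $j$-th coefficient of $\exp(\langle\xi,W_s\rangle-s^2|\xi|^2/2-\Lambda_\kappa(\xi))$ is a polynomial of degree $j$ in $W_s$. It equals $\sum_l\frac{s^l}{l!}\operatorname{Sym}(\mathrm{He}_l(\zeta)\otimes A^\kappa_{j-l}(U))$. Its orthogonality to $g$ reads
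$$\sum_{l=0}^j\frac{s^{2l}}{l!}\operatorname{Sym}\mathbb E\big[\nabla^lG(U)\otimes A_{j-l}^\kappa(U)\big]=0 .$$
Put $\vartheta=\sqrt{r+1}/s\le1/4$. Isolating the term $l=j$ and using (7) gives
$$s^j|\mathbb E\nabla^jG|/\sqrt{j!}\le\sum_{l<j}\vartheta^{j-l}b_l .$$
The Poincaré inequality gives $\|\nabla^jG\|\le|\mathbb E\nabla^jG|+\|\nabla^{j+1}G\|$. Therefore
$$b_j\le\sum_{l<j}\vartheta^{j-l}b_l+\vartheta\,b_{j+1}\qquad(j\le r).$$

Set $\beta_j=(2\vartheta)^jb_j$ and $\beta=\max_{j\le r+1}\beta_j$. Since $2\vartheta^2\le1/8$, the last display gives $\beta_j\le(\frac17+\frac12)\beta$ for $j\le r$. So $\beta=\beta_{r+1}$, and
$$\|G(U)\|=\beta_0\le(2\vartheta)^{r+1}\|g\|.$$

Now let $g$ be the residual of $\mathbb E[f(U)\mid W_s]$ after projection onto polynomials of degree at most $r$. Since $\mathbb EG(U)=0$,
$$\|g\|^2=\mathbb E[f(U)G(U)]\le(2\vartheta)^{r+1}\|g\|\sqrt{\operatorname{Var}f(U)}.\qquad∎$$

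### B.2 Proof of Theorem 3.3

We first show that for every $s\ge\tau$,
$$\big\|m_{\mu,s}(W_s)-\mathbb E[U\mid W_s]\big\|\le21rK.\tag{10}$$
For $s=\infty$, the corresponding error is $|\mu_1-\kappa_1|\le K$. Fix a finite $s$, and take expectations under the law of $W_s$.

*Comparing the two functionals.* The generating series of $\tilde{\mathbb E}$ and $\mathbb E$ differ by the factor $e^{\Lambda_\mu-\Lambda_\kappa}$ through degree $R$. So for $\deg F\le R$,
$$\tilde{\mathbb E}F-\mathbb EF=\sum_{l=1}^R\langle D_l^{\mu,\kappa},\mathbb E\nabla^lF\rangle .$$
Let $a=2K\sqrt R/s\le1/8$. By (6) and (9), this difference is at most $2a\|F\|$ in absolute value. Hence $\tilde{\mathbb E}F=\mathbb E[uF]$ for a polynomial $u$ of degree at most $R$ with
$$\|u-1\|\le2a,\qquad\|\nabla u\|\le4KR/s^2 .$$
If $\deg F\le r$, the Leibniz rule and (9) give $|\mathbb E\nabla^l(F^2)|\le(2\sqrt R/s)^l\|F\|^2$. Thus
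$$\tilde{\mathbb E}F^2\ge\Big(1-\sum_{l\ge1}(2a)^l\Big)\|F\|^2\ge\tfrac12\|F\|^2 .$$
In particular, (1) has a unique solution $\varphi$.

*Comparing the two scores.* Let $S$ be the gradient of the log-density of $W_s$, so that $\mathbb E[U\mid W_s]=W_s+s^2S$. Let $\varphi_0$ be the projection of $S$ onto polynomial fields of degree at most $r$. Each coordinate of $U$ has variance at most $1$, so Lemma 3.1 gives $s^2\|S-\varphi_0\|\le\sqrt d\,(H/s)^{r+1}$. Since $s\ge H^8$ and $s^r\ge d$,
$$H^{3r}s^2\|S-\varphi_0\|\le\sqrt d\,(H^4/s)^r\le1.\tag{11}$$
Let $\chi=\varphi-\varphi_0$. By (1) and integration by parts,
$$\tfrac12\|\chi\|^2\le\tilde{\mathbb E}|\chi|^2=-\mathbb E\big[u(\operatorname{div}\chi+\varphi_0\cdot\chi)\big]=\mathbb E[\chi\cdot\nabla u]+\mathbb E\big[u\,\chi\cdot(S-\varphi_0)\big].$$
By (9) and (11), the last term is at most $\|u\|_4\|\chi\|_4\|S-\varphi_0\|\le2\|\chi\|/s^2$. So $s^2\|\chi\|\le8KR+4$. Adding $s^2\|S-\varphi_0\|\le1$ proves (10).

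*From denoising to likelihood.* Let $\mathrm{mmse}(t)=\mathbb E|U-\mathbb E[U\mid y_t]|^2$, and let $\hat m_i$ be the predictor in the $i$-th term of $\mathcal L_\mu$. Comparing both densities with the density of $V$ given $U$ yields
$$\mathrm{KL}(\mathrm{law}(V)\|q_\mu)=\frac h2\sum_{i=0}^{d-1}\mathbb E|U-\hat m_i|^2-I(U;y_T).$$
By the I-MMSE identity [19] and the monotonicity of $\mathrm{mmse}$,
$$I(U;y_T)=\frac12\int_0^T\mathrm{mmse}(t)\,dt\ge\frac h2\sum_{i=0}^{d-1}\mathrm{mmse}(t_{i+1}).$$
By (10), $\mathbb E|U-\hat m_i|^2\le\mathrm{mmse}(t_i)+(21rK)^2$. The sum telescopes, and $h\cdot\mathrm{mmse}(0)\le hd=T$. So the divergence is at most $\frac T2((21rK)^2+1)\le(16rK/\tau)^2$. ∎

## C Omitted proofs beyond a single component

### C.1 Proofs of Theorem 4.1 and Corollary 4.5

Draw $\tilde X$ independently from the posterior of $X$ given $X_1$. The pair $(X,\tilde X)$ is exchangeable. Put $Q(S,S')=\mathbb P(X\in S,\tilde X\in S')$ and $c=\epsilon/\log_2(4k)$.

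*The partition.* Consider real-valued measurable maps $\Pi$ with countable range, modulo null sets. They form a complete metric space under the distance $\mathbb P(\Pi(X)\ne\Pi'(X))$. Call the level sets of $\Pi$ its cells, and let $p_A$ be the probability of a cell $A$. The functional
$$\Phi(\Pi)=\mathbb P\big(\Pi(X)\ne\Pi(\tilde X)\big)-c\sum_Ap_A\log_2\frac1{\max\{p_A,1/(4k)\}}$$
is bounded and continuous, and it vanishes at constant maps. Ekeland's principle [20] gives $\Pi$ such that
$$\Phi(\Pi)\le0,\qquad\Phi(\Pi')\ge\Phi(\Pi)-\tfrac c2\,\mathbb P(\Pi(X)\ne\Pi'(X))\quad\text{for all }\Pi'.$$
The first property implies
$$\sum_AQ(A,A^c)=\mathbb P\big(\Pi(X)\ne\Pi(\tilde X)\big)\le\epsilon.\tag{12}$$
Let $Z$ number the cells of probability at least $1/(2k)$, and let $Z=0$ on all other cells.

*Large cells satisfy (2).* Let $A$ be a large cell, and let $S\subset A$ have $\mathbb P(S)\le p_A/2$. Give $S$ an unused value. The first term of $\Phi$ increases by $2Q(S,A\setminus S)$. The sum in the second term increases by at least $\mathbb P(S)$, because $\max\{\mathbb P(S),1/(4k)\}\le p_A/2$. Hence $Q(S,A\setminus S)\ge\frac c4\mathbb P(S)$.

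So the chain $X\to\tilde X$ on $A$, with moves out of $A$ rejected, has conductance at least $c/4$. A reversible chain with conductance $\phi$ has spectral gap at least $\phi^2/8$ [21]. Here the gap is at least $c^2/128=1/\Gamma$. The Dirichlet form of this chain at $F$ is
$$\frac1{p_A}\mathbb E\big[\mathbb P(A\mid X_1)^2\operatorname{Var}(F\mid X_1,X\in A)\big]\le\mathbb E\big[\operatorname{Var}(F\mid X_1,X\in A)\,\big|\,X\in A\big].$$
This proves (2).

*Small cells defeat every learner.* Label the cells by independent fair bits. By (12), each resulting labeling $y$ is $\epsilon$-readable, since $y(\tilde X)$ is a randomized predictor based on $X_1$. If the test point lies in a small cell, that cell contains none of the $k$ examples with probability at least $1/2$. Any learner then errs with probability $1/2$. Hence $\mathrm{OPT}_k(\epsilon)\ge\eta/4$. ∎

*Proof of Corollary 4.5.* The operator $F\mapsto\mathbb E[F(\tilde X)\mid X]$ has the same nonzero spectrum as $g\mapsto\mathbb E[g(X_2)\mid X_1]$. By the min-max principle, the span of any $k_0+1$ cell indicators contains a nonzero $F=\sum_Ac_A1_A$ with
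$$\gamma\sum_Ac_A^2p_A\le\tfrac12\mathbb E\big(F(X)-F(\tilde X)\big)^2\le2\sum_Ac_A^2Q(A,A^c).$$
So all but $k_0$ cells have $Q(A,A^c)\ge\gamma p_A/2$. By (12), $\eta\le k_0/(2k)+2\epsilon/\gamma$. Insert this into (4). ∎

### C.2 List decoding

**Lemma C.1.** *Let $x_1,\dots,x_n\in\mathbb R^D$, $\alpha\in(0,1/2]$, $B>0$, and let $m\ge2$ be a power of two. In time $\mathrm{poly}(n,m,D^m,1/\alpha)$ one can compute $\hat x_1,\dots,\hat x_n$ with the following property. Whenever a set $S\subset[n]$ and a point $\bar x$ satisfy*
$$|S|\ge\alpha n,\qquad\frac1{|S|}\sum_{i\in S}\langle v,x_i-\bar x\rangle^m\preceq(B|v|)^m,$$
*at least $\alpha n/4$ indices $i$ have $|\hat x_i-\bar x|\le CB\alpha^{-13/m}$.*

*Proof.* Call a pair $(i,j)$ allowed if $|x_i-x_j|\le2Bn$. Consider weights $\omega_{ij}\in[0,1]$, supported on allowed pairs, such that
$$\frac1{n^2}\sum_{i,j}\omega_{ij}\langle v,x_i-x_j\rangle^m\preceq(2B|v|)^m.\tag{13}$$
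Maximize $n^{-2}\sum_{\text{allowed}}\log\omega_{ij}$ to additive accuracy $\alpha^2$. This is a bounded convex program with a semidefinite constraint, and weights below $\frac12n^{-m}$ are strictly feasible. The ellipsoid method solves it in the stated time. Output $\hat x_i=\sum_j\omega_{ij}x_j/\sum_j\omega_{ij}$.

*Many rows put weight on $S$.* The indicator $\omega^*$ of $S\times S$ is feasible. Comparing $\omega$ with $(1-\alpha^2)\omega+\alpha^2\omega^*$ gives
$$\log(1-\alpha^2)+\frac1{n^2}\sum_{i,j\in S}\log(1+\alpha^2/\omega_{ij})\le\alpha^2 .$$
So the average of $\log(1+\alpha^2/\omega_{ij})$ over $S\times S$ is at most $3$. Applying Markov's inequality twice, at least half of the indices $i\in S$ satisfy
$$\frac1n\sum_{j\in S}\omega_{ij}\ge\beta:=\tfrac12e^{-12}\alpha^3.\tag{14}$$

*Most rows are concentrated.* Put
$$c_{jl}=\frac1n\sum_i\omega_{ij}\omega_{il},\qquad t_i=\frac1{n^2}\sum_{j,l}\frac{\omega_{ij}\omega_{il}}{c_{jl}},$$
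with $0/0=0$. The average of the $t_i$ is at most $1$. So at least $\alpha n/4$ indices satisfy both (14) and $t_i\le4/\alpha$. Fix such an $i$ and a unit vector $v$.

Writing $x_j-x_l$ as a difference through the common neighbor, (13) gives $n^{-2}\sum_{j,l}c_{jl}\langle v,x_j-x_l\rangle^m\le(4B)^m$. Let $x'$ be the mean of $(x_l)_{l\in S}$ with weights $\omega_{il}$. By Jensen's inequality and Cauchy–Schwarz,
$$|\langle v,\hat x_i-x'\rangle|^{m/2}\le\frac1{\beta^2n^2}\sum_{j,l}\omega_{ij}\omega_{il}|\langle v,x_j-x_l\rangle|^{m/2}\le\beta^{-2}\sqrt{t_i}\,(4B)^{m/2}.$$
Jensen's inequality also gives $\langle v,x'-\bar x\rangle^m\le B^m/\beta$. Together these bounds prove the lemma. ∎

### C.3 Proof of Theorem 4.2

Put $K=\sqrt\tau$ and $\alpha=1/(4k)$. Let $m\ge2$ be the least power of two with $\alpha^{-13/m}\le\tau^{1/4}$, so that $m=O(\ell)$. Call $\mu$ *good for $z$ through order $j$* if $|D_i^{\kappa^z,\mu}|\le K^i$ for all $i\le j$. Each lower bound on $K$ below follows from $\tau\ge(\log(dk)/\epsilon)^C$.

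*Step 1: build a list, one order at a time.* Let $\delta=1/(10^4kR)$, and start with the zero profile. At stage $j=1,\dots,R$, every listed profile has zero entries from order $j$ onward. Draw $n=\lceil Cd^{Rm}/(\alpha\delta)\rceil$ fresh samples.

For each listed $\mu$, apply Lemma C.1 to the features $A_j^\mu(U)$ of these samples, with $B=6mK^{j-1}$. Choose $\lceil4\alpha^{-1}\log(1/\delta)\rceil$ of the outputs at random. Replace $\mu$ by the profiles obtained by setting $\mu_j$ to each chosen output.

Suppose $\mu$ is good for $z$ through order $j-1$, and let $S$ index the samples with $Z=z$. Then $|S|\ge\alpha n$ except with probability $\delta$. Put $\bar x=D_j^{\kappa^z,\mu}$ and $F=A_j^\mu(U)-\bar x$. Given $Z=z$, Lemma A.1 with exponents $m$ and $2m$ gives
$$\mathbb E\langle v,F\rangle^m\preceq(2mK^{j-1}|v|)^m,\qquad\mathbb E|F^{\otimes m}|^2\le d^{Rm}(4mK^{j-1})^{2m}.$$
By Chebyshev's inequality, the average of $F^{\otimes m}$ over $S$ is within $(4mK^{j-1})^m$ of its mean, except with probability $\delta$. Every tensor $E$ satisfies $\langle E,v^{\otimes m}\rangle\preceq|E||v|^m$. So the hypothesis of Lemma C.1 holds.

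Except with a further probability $\delta$, some chosen output is within $Cm\tau^{1/4}K^{j-1}\le K^j$ of $\bar x$. Setting $\mu_j$ to that output subtracts it from $D_j^{\kappa^z,\mu}$ and leaves the lower orders unchanged. The new profile is good through order $j$.

By a union bound, with probability $0.995$ the final list contains, for every $z\ge1$, a profile $\mu^z$ that is good through order $R$. By (6), $\rho(\mu^z,\kappa^z)\le2K$. The list has size $L\le(Ck\log(kR))^R$.

*Step 2: assign points to profiles.* Let $b\ge2$ be the least power of two with $L2^{-b}\le\epsilon$. Then $K\ge2b$. Given $Z=z$, Lemma A.1 implies
$$\|\langle v,A_l^{\mu^z}(U)\rangle\|_b\le2K^l|v|\qquad(1\le l\le R).$$
For each pair of listed profiles with $\rho(\mu,\nu)\ge32K$, fix an order and define one test. Let $\lambda=\max_j|D_j^{\nu,\mu}|^{1/j}$, and let $j$ attain the maximum. By (6), $\lambda\ge16K$. Put
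$$t(x)=\lambda^{-2j}\langle D_j^{\nu,\mu},A_j^\mu(x)\rangle .$$
The profile $\mu$ loses at $x$ if $t(x)>1/2$. Otherwise $\nu$ loses.

Condition on $Z=z$. If $\mu=\mu^z$, then $\|t\|_b\le2(K/\lambda)^j\le1/4$. If $\nu=\mu^z$, then (5) gives $\|t-1\|_b\le2\sum_{l\ge1}(K/\lambda)^l\le1/4$. In both cases $\mu^z$ loses with probability at most $2^{-b}$.

Let $c(x)$ be the first profile that loses no test at $x$, or the first listed profile if there is none. Two undefeated profiles are at distance less than $32K$. Hence
$$\mathbb P\big(\rho(c(U),\mu^z)\le32K\mid Z=z\big)\ge1-\epsilon.\tag{15}$$

*Step 3: prune the list.* Draw $O(k^2\log(2L))$ fresh samples. Call a listed $\mu$ popular if at least a fraction $1/(4k)$ of them have $\rho(c(U),\mu)\le32K$. By (15) and Hoeffding's inequality, every $\mu^z$ is popular with probability $0.995$.

Let $\{\nu_a\}$ be a maximal set of popular profiles with pairwise distances greater than $64K$. Their balls of radius $32K$ are disjoint, so there are at most $4k$ of them. Let $g(x)$ index the one nearest to $c(x)$. On the event in (15), some $\nu_a$ is within $96K$ of $c(U)$. Therefore
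$$\rho(\nu_{g(U)},\kappa^z)\le96K+32K+2K=130K.$$

The total cost is polynomial in $L$, $d^{Rm}$ and $k/\epsilon$. Since $k\le\tau^\ell$ and $\tau^{r-1}\le d$, we have $k^r\le kd^\ell$. So the cost is $d^{O(r\ell)}\mathrm{poly}(k/\epsilon)$. ∎

## D Proof for the masked token example

Take $Z$ from Theorem 4.1 for the half-masked view. Let $\mathbf e(X)\in\mathbb R^{nq}$ be the one-hot encoding, and put $X'=\mathbf e(X)+\sqrt2\,\zeta$.

*Each component of $X'$ is Poincaré.* Condition on $Z=z\ge1$. Let $g$ be smooth and bounded, and put $F(x)=\mathbb E[g(X')\mid X=x]$. Let $N_a=\mathcal N(\mathbf e_a,2I_q)$ and $N_0=\mathcal N(0,2I_q)$. Put $s_i=1$ if token $i$ is visible and $s_i=-1$ otherwise. The quantity
$$\hat F=\int g\ d\bigotimes_i\big(N_{x_i}+s_i(N_{x_i}-N_0)\big)$$
depends only on the visible tokens and their positions.

Given $X=x$, the functions $h_i=1-dN_0/dN_{x_i}$ are independent and centered, with variance $e^{1/2}-1\le1$. Averaging over the signs and using Bessel's inequality,
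$$\mathbb E_s(\hat F-F(x))^2=\sum_{\emptyset\ne S\subset[n]}\mathbb E\Big[g\prod_{i\in S}h_i\,\Big|\,X=x\Big]^2\le\operatorname{Var}(g\mid X=x).$$
By (2), $\operatorname{Var}F\le\Gamma\,\mathbb E\operatorname{Var}(g\mid X)$. Hence
$$\operatorname{Var}g\le(1+\Gamma)\,\mathbb E\operatorname{Var}(g\mid X)\le4\Gamma\,\mathbb E|\nabla g|^2 .$$
Truncation extends this to unbounded $g$.

Apply Theorem 4.2 to $U=X'/(2\sqrt\Gamma)$ with $\tau=\sqrt\sigma$, and let $G=g(U)$ for the map $g$ that it returns. The observation $W_\tau$ is a multiple of $\mathbf e(X)+s\zeta$, where $s^2=2+4\Gamma\sigma$. Note that $2(s^2+1)\le\sigma^2$.

*The view $M$ is less informative than $W_\tau$.* Let $\pi,\pi'$ be two laws of one token. The KL divergence between their masked outputs is at most $(pq/\theta)|\pi-\pi'|^2$, by comparison with the $\chi^2$ divergence. The Gaussian outputs are $(s^2+1)$-subgaussian with means $\pi$ and $\pi'$. Testing with linear functions in the variational formula for KL shows that their divergence is at least $|\pi-\pi'|^2/(2(s^2+1))$. By our choice of $p$, the Gaussian divergence is at least the masked one.

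Now replace the outputs one token at a time, conditioning on all the others, as in [22]. This gives
$$I(J;M)\le I(J;W_\tau)\tag{16}$$
for every joint law of $(J,X)$, with independent channel noise.

*Applying Lemma 4.4.* Let $J$ be a Bernoulli variable with mean $Y$, and condition on $Z=z\ge1$. The $\chi^2$ bound on mutual information and Lemma 3.1 give
$$I(J;W_\tau)\le\frac{\operatorname{Var}\mathbb E[J\mid W_\tau]}{\operatorname{Var}J}\le\frac4{\tau^2}.$$
The case of constant $J$ is trivial. By (16) and Pinsker's inequality, Lemma 4.4 with $V=M$ has $\mathbb E|e|\le2/\tau+\eta$.

Next suppose that $\kappa^z$ and $\kappa^{z'}$ are both within $130\sqrt\tau$ of $\nu_a$. Let $J$ choose uniformly between these two components. Theorem 3.3 gives $I(J;W_\tau)\le\epsilon^2$. By (16) and Pinsker's inequality, the two laws of $M$ are within $3\epsilon$ in $L^1$.

Let $q_a$ be the law of $M$ under one such component, or any law if there is none. Then $\int\Delta\le5\epsilon+2\eta$. The second claim of Lemma 4.4 proves Theorem 5.1. ∎

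## E Proof of the lower bound

Put $j=\lfloor\log d/(20\log\sigma)\rfloor$. For large $r_0$, we have $j\ge12$ and $d$ is large. Use $b=\lfloor\sqrt d\rfloor$ blocks of $b$ coordinates, and set the remaining coordinates to zero. Write a block as $(x,s)\in\{\pm1\}^{b-1}\times\{\pm1\}$.

For each block, draw an independent homogeneous multilinear polynomial $P(x)$ of degree $j$ with standard Gaussian coefficients. These polynomials index the family. The label $Y$ is uniform on $\{0,1\}$, and the blocks are independent given $Y$. If $Y=0$, each block is uniform. If $Y=1$, it has density $1+\frac12s\operatorname{sign}P(x)$ relative to the uniform law.

*Claim 1.* Normalize each $P$ to have unit $L^2$ norm. Bonami's inequality $\|P\|_4\le3^{j/2}$ and Hölder's inequality give $\mathbb E|P|\ge3^{-j}$.

Evaluate the multilinear function $sP(x)$ on the corresponding block of $W$. Its mean is $0$ when $Y=0$, and at least $3^{-j}/2$ when $Y=1$. Its second moment is at most $\frac32(1+\sigma^2)^{j+1}$ in both cases. Sum over the blocks and apply Chebyshev's inequality. Since $9^j(1+\sigma^2)^{j+1}\le\sigma^{8j}\le d^{0.4}$, the Bayes error is $O(d^{-0.1})$.

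*Claim 2.* Call $\inf_F\mathbb E\operatorname{Var}(F\mid X_1)/\operatorname{Var}F$ the gap. For one uniform sign it is at least $2\,\mathbb P(\mathcal N(0,1)>1)>0.3$. The gap of a product is the minimum of the gaps, by tensorization of maximal correlation [23]. Multiplying a density by a function with values in $[\frac12,\frac32]$ divides the gap by at most $3$. So each class has gap at least $0.1$.

Every $F$ that is centered in both classes thus has $\mathbb E\operatorname{Var}(F\mid X_1)\ge0.1\,\mathbb EF^2$. Such functions have codimension at most two, which bounds the second maximal correlation.

An $\epsilon$-readable $y$ has $\mathbb E\operatorname{Var}(y\mid X_1)\le\epsilon$, so $\mathbb E\operatorname{Var}(y\mid Y)\le10\epsilon$. Hence $y(X)$ equals a function of $Y$ except with probability $20\epsilon$. A learner that knows the distribution can compute the Bayes estimate of $Y$ from $X$, and copy the label of the first example with the same estimate. Its error is $O(\epsilon+d^{-0.1}+(2/3)^k)$.

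*Claim 3.* Consider $n$ training examples and one test example, averaged over the random polynomials. Compare their joint law with the law in which $X$ is uniform and independent of $Y$. The labels and the $x$-parts have the same distribution under both laws, so condition on them.

Let $N=\binom{b-1}j\ge d^{j/3}$. In one block, the values of the unnormalized $P/\sqrt N$ at the $n+1$ points form a centered Gaussian vector. Its covariance $\Sigma$ has unit diagonal, and each off-diagonal entry has second moment $1/N$ over the choice of the points. If $\Sigma$ were the identity, the signs $s$ would be independent and uniform.

The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is at most $2|\Sigma-I|$. This is trivial when $|\Sigma-I|\ge1/2$, and follows from Pinsker's inequality otherwise. Summing over the blocks, the two joint laws are within
$$2\sqrt d\,(n+1)/\sqrt N\le0.01\qquad\text{for }n\le d^{j/12}.$$
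Under the second law every learner has error $1/2$. So every learner has average error at least $0.49$ over the family. ∎
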